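# Half the Latent Dimensions Suffice for Online Learning in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer can run the weighted majority algorithm by keeping one latent coordinate per expert and adding a bounded vector to the latent after each round. We ask what regret is possible with fewer coordinates than experts. We consider $n$ experts, $T$ rounds, and a $d$-dimensional latent that is rounded to a fixed grid after every write. The learner knows the round index, and the adversary sees its predicted probabilities. We determine the minimax regret exponent and find that the critical dimension is $(n-1)/2$. Under stochastic rounding at a sufficiently fine constant precision, the minimax regret is $T^{\max\{1/2,\,1-d/(n-1)\}+o(1)}$. Under rounding to nearest at any constant precision, it is linear whenever $d<n-1$. However, for $(n-1)/2<d<n-1$, writes of $\Theta(\log\log T)$ bits are necessary and sufficient to restore near-$\sqrt T$ regret deterministically. Below the critical dimension, we determine the whole tradeoff between precision and regret for both rounding rules, up to factors $T^{o(1)}$.

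## 1 Introduction

A model that adapts over a long interaction must carry what it has learned from one round to the next. Anand et al. (2026) show that one continuous latent token can play this role. Their transformer runs the weighted majority algorithm (WMA) of Littlestone and Warmuth (1994) by storing expert log-weights as a superposition of expert embeddings and updating it through an additive write.

Those embeddings are orthonormal, so the superposition uses as many dimensions as there are experts. Two observations in the same paper suggest that using fewer is delicate. Interference between non-orthogonal embeddings accumulates through the recurrence, and their remedy, a dual read-out, needs linear independence. Also, a trained latent survives projection and quantization only if the rounding is stochastic. This leads to our question: *How much regret must a learner suffer when its latent context has fewer dimensions than there are experts?*

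Counting bits does not settle this. Near-$\sqrt T$ regret takes about $T^{(n-1)/2}$ memory states (Lu and Lu, 2011), and a $d$-dimensional latent can reach about $T^d$ grid points. But a bounded write cannot jump between arbitrary points. Within $\tau$ rounds, the differences between expert losses can change in about $\tau^{n-1}$ ways, while the latent can change in only about $\tau^d$ ways. For $d<n-1$, no encoding can track the state of WMA. We show that a different algorithm has a state that can be tracked.

### 1.1 Contributions

Let $k=n-1$, and let $B$ be the largest write, measured in grid steps.

- We construct a deterministic learner with regret $O(\sqrt T\log(nT))$ in any dimension $d>k/2$, with $B$ polylogarithmic (Theorem 3.1).
- We determine the minimax regret under stochastic rounding, up to $T^{o(1)}$, for all $d$ and all $B$ above a constant $B_0(n)$ (Theorem 4.1).
- We prove matching limits for rounding to nearest, and identify the precision that near-$\sqrt T$ regret requires (Theorem 4.2 and Corollary 4.3).

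| Dimension | Rounding to nearest | Stochastic rounding, $B\ge B_0$ |
|---|---|---|
| $d\ge k$ | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| $k/2<d<k$ | $\Theta(T)$ for fixed $B$; $O(\sqrt T\log T)$ for some $B=\operatorname{polylog}T$ | $\sqrt T\operatorname{polylog}T$ |
| $d=k/2$ | $\Theta(T)$ for fixed $B$; $O(\sqrt T\log T)$ for some $B=T^{o(1)}$ | $T^{1/2+o(1)}$ |
| $d<k/2$ | $T^{o(1)}\max\{\sqrt T,\ TB^{-d/(k-2d)}\}$ | $T^{o(1)}\max\{\sqrt T,\ T(BT)^{-d/k}\}$ |

*Table 1: Minimax regret for fixed $n$. The first row is classical.*

In terms of exponents, the bound on the write costs nothing beyond the count of reachable states when rounding is stochastic. When rounding is deterministic, it can rule out learning altogether.

## 2 Preliminaries

**Basic notations.** Throughout, $n\ge2$, $k=n-1$, $\kappa=k/d$ and $T\ge16$. Scalar functions act on vectors coordinatewise, $z^+=\max(z,0)$, and $e_i$ is a standard basis vector. Constants may depend on $n$ and $d$ unless stated otherwise, but never on $B$ or $T$. We set
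$$\psi=\psi(T)=\exp\sqrt{\ln T\,\ln\ln T}=T^{o(1)},$$
and write $f\simeq g$ if $g/C\le f\le\psi^Cg$ for a constant $C$.

**Latent learners.** Let $B$ be a positive integer. A *$(d,B)$-learner* for horizon $T$ consists of read maps $G_t$ with values in $[0,1]$ and write maps $U_t$ with values in $[-B,B]^d$.

> **Algorithm 1: Online prediction with a rounded latent context**
>
> Start from $c_0=0\in\mathbb Z^d$. For $t=1,\dots,T$:
> 1. Receive advice $x_t\in\{0,1\}^n$ and announce $p_t=G_t(c_{t-1},x_t)$.
> 2. Receive the label $y_t\in\{0,1\}$.
> 3. Set $c_t=\operatorname{Round}\big(c_{t-1}+U_t(c_{t-1},x_t,y_t)\big)$.

*Rounding to nearest* breaks ties by a fixed rule. *Stochastic rounding* rounds each coordinate up, independently, with probability equal to its fractional part. It is the learner's only source of randomness. In both cases $\|c_t-c_{t-1}\|_\infty\le B$.

**Regret.** The regret is
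$$\mathrm{Reg}=\sum_t|p_t-y_t|-\min_i\sum_t|x_{t,i}-y_t|.$$
The adversary may use the past interaction, and sees $p_t$ before choosing $y_t$. Let $R^{\rm near}(T,d,B)$ and $R^{\rm sto}(T,d,B)$ be the minimax expected regrets. Our upper bounds hold even if the adversary also sees the latent.

**Transformer architectures.** The write of Anand et al. is $c\gets c+W_{\rm ctx}\mathsf{TF}_\theta(\cdot)$, where $\mathsf{TF}_\theta$ ends in a LayerNorm. It is therefore bounded, whatever the depth and width. If it affects $d$ coordinates and these are rounded to a grid, the transformer is a $(d,B)$-learner, and $\log_2B$ measures the precision of a write in bits. Conversely, every $(d,B)$-learner is computed by a two-layer transformer without LayerNorm, the setting of their constructions (Lemma B.1).

**The round index.** Our maps may depend on $t$, whereas the models of Anand et al. receive no round index. This only strengthens our lower bounds. Our upper bounds hold without a round index in dimension $d+1$, since one extra coordinate with constant write $1$ stores $t$.

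## 3 Recovering Near-Optimal Regret in Half the Dimensions

Our learner accumulates a corrected version of the expert gains. The correction forces the running sum to move no faster than a random walk, up to a logarithm, at each of several time scales. This holds on every input sequence, and it is the source of the factor $1/2$ in the dimension.

### 3.1 Problem Formulation

**Problem setting.** Let $g_{t,i}=|x_{t,n}-y_t|-|x_{t,i}-y_t|$ be the gain of expert $i\le k$ over expert $n$, so that $g_t\in\{-1,0,1\}^k$. Let $\mathcal K=\{u\in\mathbb R^k_{\ge0}:\sum_iu_i\le1\}$. To *play* $w_t\in\mathcal K$ means to predict $p_t=x_{t,n}+\sum_iw_{t,i}(x_{t,i}-x_{t,n})$. Then
$$\mathrm{Reg}=\max_{u\in\mathcal K}\sum_t\langle g_t,u-w_t\rangle.\tag{1}$$
WMA needs only $\sum_{s\le t}g_s$, so it is a $(k,1)$-learner.

**Corrected gains.** We use an $\ell_1$ form of the reduction of Cutkosky and Orabona (2018). For $z\in\mathbb R^k$, define
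$$\Pi(z)=\frac{z^+}{\max\{1,\|z^+\|_1\}}\in\mathcal K,\qquad
\nu(z)_i=\begin{cases}-1&z_i<0,\\ 1&z_i>0\text{ and }\|z^+\|_1>1,\\0&\text{otherwise.}\end{cases}$$
The learner forms an unconstrained bet $z_t$, plays $\Pi(z_t)$, and records the integer vector $g_t-\nu(z_t)$.

### 3.2 Transformer Construction for Anchored Betting

At each scale $h_j$, an *anchor* $q_j$ follows the running sum, moving by at most $h_j$ per coordinate every $h_j^2$ rounds. The learner bets that the sum will keep moving away from the anchor.

> **Algorithm 2: Anchored betting**
>
> **Require:** powers of two $1=h_0<h_1<\dots<h_J\le\sqrt T$, with $J\ge1$. Write $r_j(t)=t\bmod h_j^2$.
>
> Start from $A_0=q_1(0)=\dots=q_J(0)=0\in\mathbb Z^k$. For $t=1,\dots,T$:
> 1. Set $\displaystyle z_t=\frac1{4kT}\sum_{j=1}^J\exp\Big(-\frac{r_j(t-1)+1}{2h_j^2}\Big)\sinh\Big(\frac1{h_j}\Big)\sinh\Big(\frac{A_{t-1}-q_j(t-1)}{2h_j}\Big)$.
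> 2. Play $w_t=\Pi(z_t)$ and observe $g_t$.
> 3. Set $a_t=g_t-\nu(z_t)$ and $A_t=A_{t-1}+a_t$.
> 4. For $1\le j\le J$, set $q_j(t)=q_j(t-1)+\mathbf 1\{r_j(t)=0\}\,h_j\operatorname{sign}\big(A_t-q_j(t-1)\big)$.

**Theorem 3.1 (Anchored betting).** *With suitable scales, Algorithm 2 is a $(d,B)$-learner with integer writes and the following guarantees on every sequence.*

*(a) If $d>k/2$, its regret is $O(\sqrt T\log(nT))$ and $B\le(\log(nT))^{C}$. The first constant is absolute, and $C$ depends only on $\kappa$.*

*(b) If $d\le k/2$ and $2\le h\le\sqrt T$, its regret is $O(T\log(nT)/h)$ and $B\le\psi^Ch^{\kappa-2}$.*

**Proof sketch.** There are three steps. Appendix C.1–C.3 has the full proof.

**Step 1: Confining the sum.** If $A_t$ moved far from an anchor, the bets would earn exponentially much. The correction $\nu$ caps the earnings at $2$ per round. Hence $\|A_t-q_j(t)\|_\infty=O(h_j\log(nT))$ at all times.

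**Step 2: Superposing the digits.** The state is described by the small integer vectors $(q_j-q_{j+1})/h_j$, where $q_0=A$. We give their $kJ$ entries linearly dependent embeddings in $\mathbb Z^d$. Those of level $j$ have length about $h_j^{\kappa}$.

**Step 3: Spreading the writes.** A move of anchor $j$ displaces the superposition by about $h_j^\kappa$. We spread this displacement over the $h_j^2$ rounds until the next move. The speed is about $h_j^{\kappa-2}$, which stays bounded exactly when $d\ge k/2$. A short tag records the moves in progress, so the state remains decodable in transit.

**Discussion 3.2 (Many experts).** Part (a) is uniform in $n$. For each fixed $\varepsilon>0$, a latent with $\lceil(1/2+\varepsilon)n\rceil$ coordinates and writes of $O(\log\log(nT))$ bits per coordinate matches WMA up to a logarithm.

## 4 Characterizing the Minimax Regret

### 4.1 Stochastic Rounding

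**Theorem 4.1 (Stochastic rounding).** *For all $d\ge1$ and $B\ge B_0=12\cdot27^k$,*
$$R^{\rm sto}(T,d,B)\simeq\max\{\sqrt T,\ T(BT)^{-d/k}\}.$$
*If $d>k/2$, then $R^{\rm sto}(T,d,B_0)\le\sqrt T(\log T)^C$.*

**Proof sketch.** For the upper bound, we run Algorithm 2 on one sampled round per block, using the rounding as the sampling coin. Each large write is carried out in small steps during the next block. The latent has no room to remember which write is in progress, so we encode this in the *time* at which the movement takes place (Appendix C.4). For the lower bound, few reachable latents give few prediction vectors, and the adversary exploits a mixture of experts far from all of them (Appendix D.1).

### 4.2 Rounding to Nearest

**Theorem 4.2 (Rounding to nearest).** *Let $B\ge1$.*

*(a) If $d<k$, then $R^{\rm near}(T,d,B)\ge T\exp(-CB^{d/(k-d)})$.*

*(b) If $d<k/2$, then $R^{\rm near}(T,d,B)\simeq\max\{\sqrt T,\ TB^{-d/(k-2d)}\}$.*

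**Proof sketch.** If two stretches of input lead to the same latent, the adversary can use whichever favors a given expert, and the learner cannot tell. Part (a) finds one such collision per block. For part (b), we label each latent by the largest regrets with which it can be reached. Under random labels, the differences of these values follow a random walk that is confined to few points. We show that such confinement requires corrections of total size $\Omega(\sqrt m)$ in $2m$ steps, and that each correction adds to the regret (Appendix D.2).

**Corollary 4.3 (Precision).** *Under rounding to nearest, as $T\to\infty$, the least value of $\log_2B$ that permits regret $\sqrt T\log^2T$ is:*

- *$0$, if $d\ge k$;*
- *$\Theta(\log\log T)$, if $k/2<d<k$;*
- *$\big(\frac k{2d}-1+o(1)\big)\log_2T$, if $d\le k/2$.*

The upper bounds come from WMA and Theorem 3.1, with $h=\sqrt T$ in part (b). The lower bounds come from Theorem 4.2.

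**Discussion 4.4 (Why rounding must be stochastic).** Anand et al. attribute the need for stochastic rounding to the small size of the increments. Theorem 4.2 gives an obstruction that no retraining removes. It also covers deterministic dithering schedules, since the maps may depend on $t$. With four experts and fixed $B\ge B_0$, stochastic rounding gives regret $T^{2/3+o(1)}$ with one coordinate and $\sqrt T\operatorname{polylog}T$ with two. Rounding to nearest gives linear regret in both cases.

## 5 Conclusion

We have characterized how the regret of an additively written latent context depends on its dimension, precision and rounding rule. Experts can share latent directions at almost no cost, down to half a dimension per expert. Beyond that point, either the regret or the write resolution must grow by a power of $T$, and we have determined these powers.

## Limitations and Future Work

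Our results concern the state carried between rounds. The transformer of Lemma B.1 depends on $T$ and has a wide MLP, and we make no claim that training finds it. The bounds for $d\le k/2$ leave a factor $\psi^C$, and the stochastic constants grow quickly with $n$. Without a round index, our dimension thresholds are determined only to within one coordinate. The lower bound of Theorem 4.1 uses an adversary that sees $p_t$, and we do not determine the rate of stochastic rounding against oblivious adversaries.

**Outline of the Appendix**

- Appendix A: Related work.
- Appendix B: Transformer realization and two auxiliary lemmas.
- Appendix C: Proofs of the upper bounds.
- Appendix D: Proofs of the lower bounds.

## A Related Works

**Memory-bounded experts.** The closest earlier result is that of Lu and Lu (2011). With $m^{n-1}$ states, they achieve regret $O(m+(T/m)\ln(mn))$ and prove a lower bound of $\Omega(T/m)$. Srinivas et al. (2022), Peng and Zhang (2023), Peng and Rubinstein (2023) and Woodruff et al. (2023) study the number of bits needed when $n$ is large. These models limit the number of states, but not how far the state can move in a round. Lemma D.1 is a state-counting bound of the kind proved by Lu and Lu and by Peng and Zhang. What is new here is that stochastic rounding attains it with bounded writes, and that deterministic learners obey a different tradeoff.

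**Counters.** Comparing the growth of reachable configurations goes back to Fischer et al. (1968). Redundant digits with delayed carries appear in Vitányi (1985). Ajtai et al. (2022) and Wang (2024) prove deterministic counting lower bounds by labeling each state with the extreme counts that reach it. Our values $V_s$ in Appendix D.2 adapt that labeling to regret. We analyze them along random inputs, because a learner can earn negative regret on atypical ones.

**Betting algorithms.** Algorithm 2 combines coin betting (Orabona and Pál, 2016), the hyperbolic cosine potential (Spencer, 1977), addition of iterates (Cutkosky, 2019), and the constraint reduction of Cutkosky and Orabona (2018). Running learners at many time scales is standard in strongly adaptive learning (Daniely et al., 2015). We use these tools to slow down the learner's own state.

**Rounding.** Golovin et al. (2013) analyze randomized rounding in online gradient descent. Nazari et al. (2026) and Khilar (2026) compare how rounding rules accumulate error in a given recurrence. Our separation is between the best possible recurrences for each rule.

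## B Building Blocks

### B.1 Transformer Realization

We use the round layout of Anand et al. It consists of the latent slot, the advice, a query $\langle p?\rangle$, the label and losses, and a query $\langle w?\rangle$. Token and position embeddings are one-hot. The latent slot holds $(c_{t-1},t)$ in buffer coordinates.

**Lemma B.1.** *For every $(d,B)$-learner and horizon $T$, there is a two-layer causal transformer, without LayerNorm, with one attention head and ReLU MLPs, that outputs $G_t(c_{t-1},x_t)$ at $\langle p?\rangle$ and $U_t(c_{t-1},x_t,y_t)$ at $\langle w?\rangle$.*

*Proof.* Layer 1 has no attention. For each position $j$ holding an advice bit or the label, its MLP writes
$$\mathrm{ReLU}(\mathbf 1\{\text{position}=j\}+\mathbf 1\{\text{token}=1\}-1)$$
into a separate buffer coordinate. In layer 2, a head with zero scores averages the buffers over the prefix. Thus $\langle p?\rangle$ receives a known multiple of $(c_{t-1},t,x_t)$, and $\langle w?\rangle$ receives a known multiple of $(c_{t-1},t,x_t,y_t)$.

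Only finitely many residual vectors occur at these positions, since $\|c_{t-1}\|_\infty\le BT$. One hidden ReLU layer fits any function on a finite set: project the set injectively to a line and interpolate piecewise linearly. The last MLP writes the required values into unused coordinates, and $W_{\rm ctx}$ copies the write to the latent. ∎

### B.2 Corrected Gains

**Lemma B.2.** *Let $\|g\|_\infty\le1$, $w=\Pi(z)$ and $a=g-\nu(z)$. Then $\langle g,u-w\rangle\le\langle a,u-z\rangle$ for all $u\in\mathcal K$, and $\langle a,z\rangle\le2$.*

*Proof.* Let $\chi=\mathbf 1\{\|z^+\|_1>1\}$. We have $\langle\nu(z),z\rangle=\|(-z)^+\|_1+\chi\|z^+\|_1$ and $\langle\nu(z),u\rangle\le\chi$. Hence
$$\langle\nu(z),z-u\rangle\ge\|(-z)^+\|_1+\chi(\|z^+\|_1-1)=\|z-w\|_1\ge\langle g,z-w\rangle.$$
Adding $\langle g,u-z\rangle$ gives the first claim. Taking $u=w$ gives $\langle a,z\rangle\le\langle a,w\rangle\le2$. ∎

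### B.3 Confining a Random Walk

**Lemma B.3.** *Let $\sigma_1,\dots,\sigma_{2m}$ be independent and uniform on $\{\pm1\}^k$. Let $Q_0=0$ and $Q_s=Q_{s-1}+\sigma_s+\pi_s$, where $\pi_s\in\mathbb R^k$ is a function of $\sigma_1,\dots,\sigma_s$. If each $Q_t$ takes at most $m^{k/2}/2$ values, then*
$$\sum_{s=1}^{2m}\mathbb E\|\pi_s\|_1\ge\sqrt m/2.$$

*Proof.* Let $N_j$ be a sum of $j$ independent uniform sign vectors and an independent uniform point of $[-1,1]^k$. Its coordinates are independent. Each has a unimodal density bounded by
$$2^{-j-1}\binom j{\lfloor j/2\rfloor}\le\frac1{2\sqrt{j+1}}.$$
Shifting a unimodal density by $\delta$ changes it in total variation distance by at most $|\delta|$ times its maximum. So for any Borel set $\mathcal E$, the function $\phi_j(x)=\Pr(x+N_j\in\mathcal E)$ is Lipschitz in $\ell_1$ with constant $1/(2\sqrt{j+1})$.

Fix $m<t\le2m$. Let $\mathcal E$ be the union of the cubes of side $2$ centered at the possible values of $Q_t$. Then $\phi_0(Q_t)=1$, whereas
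$$\phi_t(0)\le\tfrac12m^{k/2}\,2^k(2\sqrt{t+1})^{-k}\le\tfrac12.$$
We have $\phi_{j+1}(x)=\mathbb E\phi_j(x+\sigma_s)$, and $\sigma_s$ is independent of $Q_{s-1}$. Telescoping therefore gives
$$\frac12\le\sum_{s=1}^t\mathbb E\big[\phi_{t-s}(Q_s)-\phi_{t-s}(Q_{s-1}+\sigma_s)\big]\le\sum_{s=1}^t\frac{\mathbb E\|\pi_s\|_1}{2\sqrt{t-s+1}}.$$
Sum over the $m$ values of $t$ and use $\sum_{i=1}^mi^{-1/2}\le2\sqrt m$. ∎

## C Proofs for the Constructions

### C.1 Confinement and Regret

Let $L=\lceil2\ln(20kT^2)\rceil$.

**Lemma C.1.** *On every sequence $g_t\in\{-1,0,1\}^k$, Algorithm 2 satisfies $\|A_t-q_j(t)\|_\infty\le Lh_j$ for all $t\le T$ and $1\le j\le J$. The quantity (1) is at most $3LT/h_J$.*

*Proof.* Set $\gamma=1/(2kT)$ and $W_t=\sum_{s\le t}\langle a_s,z_s\rangle$, and define
$$\Phi_t=\gamma\sum_{j=1}^J\sum_{i=1}^k\exp\Big(-\frac{r_j(t)}{2h_j^2}\Big)\cosh\Big(\frac{A_{t,i}-q_{j,i}(t)}{2h_j}\Big).$$
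Fix a term $(j,i)$ and a round $t$. Write $h=h_j$, $r=r_j(t-1)$ and $a=a_{t,i}\in[-2,2]$. Let $x$ be the argument of $\cosh$ at time $t-1$, and let $x'=x+a/(2h)$.

*Adding the gain.* The point $x'$ is a convex combination of $x\pm1/h$ with weights $\frac12\pm\frac a4$. Convexity and $\cosh(1/h)\le e^{1/(2h^2)}$ give
$$e^{-\frac{r+1}{2h^2}}\cosh x'\le e^{-\frac r{2h^2}}\cosh x+\frac a2\,e^{-\frac{r+1}{2h^2}}\sinh(1/h)\sinh x.$$
Multiplied by $\gamma$ and summed over $(j,i)$, the last terms equal $\langle a_t,z_t\rangle$.

*Moving the anchor.* If $r+1<h^2$, the left side is the new term. If $r+1=h^2$, the left side is $e^{-1/2}\cosh x'$. The new term is then $1$ if $x'=0$, and otherwise
$$\cosh(|x'|-\tfrac12)=e^{-1/2}\cosh x'+\sinh(\tfrac12)e^{-|x'|}.$$
In either case it exceeds the left side by at most $1$.

Since $\Phi_0=\gamma kJ$, $J\le T$ and $\sum_{j\ge1}h_j^{-2}\le1$, we obtain
$$0\le\Phi_t\le W_t+\gamma k\sum_{j=1}^J(1+T/h_j^2)\le W_t+1.\tag{2}$$
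Lemma B.2 gives $W_t\le2T$, so $\Phi_t\le3T$. Each argument $x$ of $\cosh$ therefore satisfies $\gamma e^{-1/2}e^{|x|}/2\le3T$. This implies $e^{|x|}\le20kT^2$, which is the first claim.

By Lemma B.2 and (2), the quantity (1) is at most $\|A_T\|_\infty-W_T\le\|A_T\|_\infty+1$. The top anchor moves at most $T/h_J^2$ times, so $\|A_T\|_\infty\le Lh_J+T/h_J$. Finally, $h_J\le T/h_J$. ∎

### C.2 Latent Encoding

A *mixture learner* has integer writes, plays a point $w_t\in\mathcal K$ determined by $(t,c_{t-1})$, and has a write determined by $(t,c_{t-1},g_t)$. It has *branching* $M$ if, for each $t$, all writes that can occur at round $t$, over all histories, lie in one list of at most $M$ vectors.

Define
$$P_j=\big((5L)^{j+1}h_{j+1}\big)^\kappa,\qquad S=\sum_{j=0}^{J-1}\frac{P_j}{h_j^2},\qquad\Lambda=5^{\lceil\kappa(J+1)\rceil}.$$

**Lemma C.2.** *Algorithm 2 can be run as a mixture learner in dimension $d$, with writes of $\ell_\infty$ norm at most $8\Lambda S$ and branching $25^{k(J+1)}$.*

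*Proof.* *Digits.* Put $q_0(t)=A_t$. For $0\le j<J$, let $b_j=h_{j+1}/h_j$ and
$$D_j(t)=(q_j(t)-q_{j+1}(t))/h_j\in\mathbb Z^k.$$
Lemma C.1 gives $\|D_j\|_\infty\le2Lb_j$. So each entry of $D_j$ lies in a fixed range of $m_j=4Lb_j+1\le5Lb_j$ consecutive integers. The digits determine every difference $A-q_j=\sum_{l<j}h_lD_l$. Together with the round index, they therefore determine the next play. Together with the next gain as well, they determine the next corrected gain, anchor moves and digits.

*Superposition.* Give each of the $d$ coordinates a current place value, initially $1$. Process the pairs $(j,i)$ in order of increasing $j$. For each pair, choose a coordinate $l$ whose current place value $p$ is smallest. Assign the pair the embedding $p\,e_l$, and replace that place value by $pm_j$. Let $E_j$ be the $d\times k$ matrix of level-$j$ embeddings, and set
$$X_t=\sum_{j<J}E_jD_j(t).$$
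Each coordinate of $X_t$ is a mixed-radix expansion, so $X_t$ determines all the digits.

While level $j$ is processed, the product of the $d$ place values is at most $\prod_{l\le j}m_l^k\le P_j^d$. Hence the entries of $E_j$ are at most $P_j$. Within a coordinate, successive place values at least double. Thus $\|E_j\|\le2P_j$ in the $\ell_\infty$ operator norm.

Collecting terms gives $X_t=\sum_{j=0}^JF_jq_j(t)/h_j$, where $F_0=E_0$ and $F_j=E_j-b_{j-1}E_{j-1}$ for $j\ge1$, with $E_J=0$. Since $b_j\ge2$,
$$\sum_{j=0}^J\frac{\|F_j\|}{h_j^2}\le\sum_{j<J}2P_j\Big(\frac1{h_j^2}+\frac{b_j}{h_{j+1}^2}\Big)\le3S.\tag{3}$$

*Spreading.* For $0\le j\le J$, let $\mu_j(t)$ be the latest scheduled move of $q_j/h_j$. That is, with $s=t-r_j(t)$, put $\mu_j(t)=(q_j(s)-q_j(s-1))/h_j$ if $s>0$, and $\mu_j(t)=0$ otherwise. The tuple $\mu(t)$ lies in $\{-2,\dots,2\}^{k(J+1)}$. Define the outstanding displacement
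$$O_t=\sum_{j=0}^J\Big(1-\frac{r_j(t)+1}{h_j^2}\Big)F_j\mu_j(t).$$
We claim that
$$(X_t-O_t)-(X_{t-1}-O_{t-1})=\sum_{j=0}^JF_j\mu_j(t)/h_j^2.\tag{4}$$
If $r_j(t)>0$, the $j$-th term of $X$ is unchanged and that of $O$ falls by $F_j\mu_j(t)/h_j^2$. If $r_j(t)=0$, the term of $X$ rises by $F_j\mu_j(t)$, and that of $O$ goes from $0$ to $(1-h_j^{-2})F_j\mu_j(t)$. This proves (4).

*The latent.* Since $\Lambda^d\ge5^{k(J+1)}$, there is an injection $\mathrm{tag}$ from the possible tuples into $\{0,\dots,\Lambda-1\}^d$ with $\mathrm{tag}(0)=0$. Set
$$c_t=\Lambda\big(X_t-\lfloor O_t\rfloor\big)+\mathrm{tag}(\mu(t)).$$
Then $c_0=0$. The residue of $c_t$ modulo $\Lambda$ gives $\mu(t)$. Together with $t$, this gives $O_t$, then $X_t$, and then the digits. So we have a mixture learner.

By (4), the write $c_t-c_{t-1}$ is a function of $(t,\mu(t-1),\mu(t))$, which bounds the branching. By (3) and (4), its norm is at most $\Lambda(6S+1)+\Lambda\le8\Lambda S$, as $S\ge1$. ∎

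### C.3 Choice of Scales and Proof of Theorem 3.1

Take $h=\sqrt T$ in part (a). In both parts, let $h^*$ be the largest power of two not exceeding $h$. The scales below stop at the first $J$ with $h_J=h^*$. Lemma C.1 then gives regret at most $6LT/h$, and it remains to bound the writes.

*(a)* Let $\theta\in[5L,10L)$ be a power of two. Let $\delta=(2-\kappa)/4>0$, so that $\kappa(1+\delta)\le2-2\delta$. Define
$$f_0=0,\qquad f_{j+1}=f_j+1+\lfloor\delta f_j\rfloor,\qquad h_j=\min\{\theta^{f_j},h^*\}.$$
For $j\ge1$ we have $f_j\ge(1+\delta)^{j-1}$. Also $f_{J-1}\le L$, so $J=O(\delta^{-1}\log L)$. For $j<J$,
$$P_j/h_j^2\le\theta^{\kappa(j+1)+\kappa f_{j+1}-2f_j}\le\theta^{2(j+2)-2\delta f_j}.$$
The last exponent is bounded above by a constant depending only on $\delta$. Hence $8\Lambda S\le L^C$, where $C$ depends only on a lower bound for $2-\kappa$. For fixed $n$, the branching is $(\log T)^{O(1)}$.

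*(b)* Let $\theta\in[\psi,2\psi)$ be a power of two, and let $h_j=\min\{\theta^j,h^*\}$. Then $J\le1+\sqrt{\ln T/\ln\ln T}$. Thus $J$, $(5L)^J$, $\Lambda$ and the branching are all $\psi^{O(1)}$. Since $\kappa\ge2$,
$$P_j/h_j^2\le(5L)^{\kappa J}\theta^\kappa h_j^{\kappa-2}\le\psi^{O(1)}h^{\kappa-2}.$$
Lemma C.2 completes the proof. ∎

**Upper bound in Theorem 4.2(b).** Here $1/(\kappa-2)=d/(k-2d)$. Put $h=\min\{\sqrt T,(B/\psi^C)^{1/(\kappa-2)}\}$, with $C$ from Theorem 3.1(b). If $h\ge2$, apply that theorem. Otherwise, use the trivial bound $T\le2T/h$. ∎

### C.4 Trading Precision for Time

**Lemma C.3.** *Suppose a mixture learner in dimension $d$, for horizon $H$, has writes of norm at most $\hat B\ge1$ and branching $M$, and keeps (1) at most $\hat R$ on every gain sequence. Let $\Lambda_0=6\cdot27^k$ and $B\ge2\Lambda_0$, and set*
$$\beta=\lfloor B/\Lambda_0\rfloor-1,\qquad\ell=\lceil\hat B/\beta\rceil.$$
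*For all integers $N\ge M\ell$ and $T\le NH$,*
$$R^{\rm sto}(T,d,B)\le N\big(\hat R+2\sqrt{kH}\big).$$

*Proof.* Our learner will play points of $\mathcal K$. Rounds with unanimous advice then leave its regret unchanged, so we may assume $T=NH$.

Divide time into $H$ blocks of $N$ rounds. We sample one gain $\hat g_s$ from block $s$ and feed it to the given learner. Let $\hat c_s$ be that learner's resulting latent, and put $\hat c_{-1}=\hat c_0=0$. Throughout block $s$, we play its point $\hat w_s$, which is determined by $(s,\hat c_{s-1})$.

Our latent is $\Lambda_0Y+\tau e_1$, where $Y\in\mathbb Z^d$ and $0\le\tau<\Lambda_0$. The integer $\tau$ encodes:

- a status, which is *waiting*, *moving* or *done*;
- three gain vectors: the previous sample $\hat g_{s-1}$, an incumbent and a challenger;
- a coin, stored as the parity of $\tau$.

The *reservoir* is the challenger if the coin is $1$, and the incumbent otherwise.

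*Sampling.* In round $r$ of a block, the write makes the old reservoir the incumbent, makes the new gain the challenger, and sets the coin to $0$. It also adds $e_1/r$. Rounding therefore sets the coin to $1$ with probability $1/r$ and changes nothing else. This is reservoir sampling (Vitter, 1985). The final reservoir is $\hat g_s$, and the first write of the next block stores it as the previous sample.

*Moving.* During block $s$, the vector $Y$ travels from $\hat c_{s-2}$ to $\hat c_{s-1}$. Suppose $v=\hat c_{s-1}-\hat c_{s-2}$ is entry $m$ of the list for step $s-1$, using the list $\{0\}$ when $s=1$. After $r$ rounds of the block, we set
$$Y=\begin{cases}\hat c_{s-2}&r\le(m-1)\ell\quad(\text{waiting}),\\
\hat c_{s-2}+\big\lfloor(r/\ell-m+1)\,v\big\rfloor&(m-1)\ell<r<m\ell\quad(\text{moving}),\\
\hat c_{s-1}&r\ge m\ell\quad(\text{done}).\end{cases}$$
In each case, the latent and the round index determine $\hat c_{s-1}$, the next $Y$ and the next status:

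- At the start of the block, or while waiting, we recompute $v$ from $\hat c_{s-2}$ and $\hat g_{s-1}$.
- While moving, $m=\lceil r/\ell\rceil$ identifies $v$.
- When done, $Y=\hat c_{s-1}$.

The vector $Y$ changes by at most $\beta$ per round. So the write has norm at most $\Lambda_0\beta+\Lambda_0\le B$.

*Regret.* Within a block, the sum of the first $r$ gains minus $r$ times the reservoir is a martingale, because each gain is fixed before its coin is drawn. Hence
$$\xi_s=\sum_{t\in\text{block }s}g_t-N\hat g_s$$
has mean zero given the earlier blocks, and $\|\xi_s\|_\infty\le2N$. By (1),
$$\mathrm{Reg}\le N\hat R+\Big\|\sum_s\xi_s\Big\|_2-\sum_s\langle\xi_s,\hat w_s\rangle.$$
The last sum has mean zero. By orthogonality of martingale differences, the norm has mean at most $2N\sqrt{kH}$. ∎

**Upper bounds in Theorem 4.1.** If $\kappa<2$, apply Lemma C.3 with $H=T$ to the learner of Theorem 3.1(a). Both $M$ and $\hat B$ are polylogarithmic, and so is $N=M\ell$.

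If $\kappa\ge2$, take
$$H=\max\big\{16,\ \lceil\min\{T,(BT)^{2/\kappa}\}\rceil\big\}\le T.$$
Use Theorem 3.1(b) with horizon $H$ and $h=\sqrt H$. Then $M\le\psi^{O(1)}$, $\hat R=O(\sqrt H\log H)$ and
$$\hat B\le\psi^{O(1)}H^{\kappa/2-1}\le\psi^{O(1)}BT/H.$$
Since $\beta\ge B/(3\Lambda_0)$, the choice $N=\max\{\lceil T/H\rceil,M\ell\}$ satisfies $N\le\psi^{O(1)}T/H$. The regret is at most
$$\psi^{O(1)}T/\sqrt H\le\psi^{O(1)}\max\{\sqrt T,\ T(BT)^{-1/\kappa}\}.\qquad∎$$

## D Proofs for the Lower Bounds

**Setup.** A *probe* of expert $i\le k$ is a round with advice $e_i\in\{0,1\}^n$. Write $\sigma=2y-1$ for its label. In such a round, the learner's loss minus that of expert $j\in[n]$ is
$$\sigma\big(\mathbf 1\{j=i\}-p\big).\tag{5}$$
Averaging over experts shows that any sequence of probes $i_t$ satisfies
$$\mathrm{Reg}\ge\sum_t\sigma_t(u_{i_t}-p_t)\qquad\text{for all }u\in\mathcal K.\tag{6}$$
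Probing expert $1$ with independent fair labels gives the classical bound
$$\mathbb E\,\mathrm{Reg}=\mathbb E\Big(\sum_t\sigma_t\Big)^+=\Omega(\sqrt T)\tag{7}$$
for every learner.

### D.1 Counting Reachable Predictions

**Lemma D.1.** *Under either rounding rule, the minimax regret is at least $T(3BT)^{-d/k}/(8k^2)$.*

*Proof.* Draw $u$ uniformly from $[0,1/k]^k\subseteq\mathcal K$. In each round, probe an independent uniform $i_t\in[k]$, and set $y_t=1$ exactly when $p_t\le u_{i_t}$. By (6), $\mathrm{Reg}\ge\sum_t|u_{i_t}-p_t|$.

Fix $t$. At most $Z=(3BT)^d$ latents $c$ are reachable, and each defines a vector $(G_t(c,e_i))_{i\le k}$. Put $\varepsilon=Z^{-1/k}/(4k)$. The $\ell_\infty$ balls of radius $\varepsilon$ about these vectors have total volume at most $(2k)^{-k}$, which is at most half the volume of $[0,1/k]^k$. So with probability at least $1/2$, the point $u$ lies outside all of them. Since $i_t$ is independent of $(u,c_{t-1})$, we get $\mathbb E|u_{i_t}-p_t|\ge\varepsilon/(2k)$. ∎

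Together with (7), this completes the proof of Theorem 4.1.

### D.2 Collisions and Proof of Theorem 4.2

Fix a learner that rounds to nearest. A *sweep* consists of probes of experts $1,\dots,k$ in order, and is described by a label vector in $\{\pm1\}^k$.

Fix a starting time and a starting latent. For a word $\omega=(\sigma_1,\dots,\sigma_s)$ of $s$ sweeps, let $c(\omega)$ be the final latent. Let $\rho_j(\omega)$ be the regret against expert $j$ incurred during $\omega$. By (5), for $i\le k$ and $j\le n$,
$$\rho_i(\omega)-\rho_n(\omega)=\sum_{l\le s}\sigma_{l,i},\qquad\mathbb E\rho_j(\omega)=0\ \text{ for uniform }\omega.\tag{8}$$
For each latent $c$ reachable in $s$ sweeps, define
$$V_s(c,j)=\max\{\rho_j(\omega):|\omega|=s,\ c(\omega)=c\},\qquad\bar V_s(c)=\frac1n\sum_{j=1}^nV_s(c,j).$$
There are at most $(2Bks+1)^d$ such latents.

**Lemma D.2 (Splicing).** *Suppose that, from every starting latent and every starting time at most $T-ks$, some reachable $c$ has $\bar V_s(c)\ge\varepsilon$. Then some input sequence has regret at least $\varepsilon\lfloor T/(ks)\rfloor$.*

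*Proof.* We build $n$ sequences, one per expert, that have the same latent at every block boundary. In each block of $ks$ rounds, choose $c$ as in the hypothesis and extend sequence $j$ by a word attaining $V_s(c,j)$.

In the leftover rounds, give all sequences the same probes and choose $\sigma$ with $\sigma(1/n-p)\ge0$. The regret of sequence $j$ against expert $j$, averaged over $j$, is then at least $\varepsilon\lfloor T/(ks)\rfloor$. ∎

**Lemma D.3 (One collision).** *If $(m+1)^k>(2Bkm+1)^d$, then some $c$ has $\bar V_m(c)\ge\varepsilon:=2^{-km}/(4n)$.*

*Proof.* Let $\bar\rho=\frac1n\sum_j\rho_j$. If some word of $m$ sweeps has $\bar\rho\ge\varepsilon$, we are done. Otherwise, the $2^{km}$ values of $\bar\rho$ are below $\varepsilon$ and sum to zero by (8). Each is therefore at least $-2^{km}\varepsilon=-1/(4n)$.

The sum $\sum_l\sigma_l$ takes $(m+1)^k$ values. So two words $\omega,\omega'$ with different sums reach the same latent $c$. By (8), $\sum_j|\rho_j(\omega)-\rho_j(\omega')|\ge1$. Hence
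$$\bar V_m(c)\ge\frac{\bar\rho(\omega)+\bar\rho(\omega')}2+\frac1{2n}\sum_j|\rho_j(\omega)-\rho_j(\omega')|\ge\frac1{4n}\ge\varepsilon.\qquad∎$$

**Lemma D.4 (Accumulated collisions).** *If $m^{k/2}\ge2(4Bkm+1)^d$, then some $c$ has $\bar V_{2m}(c)\ge\sqrt m/(2kn)$.*

*Proof.* Run $2m$ uniformly random sweeps. Let $C_s$ be the latent after $s$ sweeps, and let $\eta_{s,j}$ be the regret against expert $j$ during sweep $s$. Set
$$\Delta_{s,j}=V_s(C_s,j)-V_{s-1}(C_{s-1},j)-\eta_{s,j}.$$
Appending $\sigma_s$ to a word attaining $V_{s-1}(C_{s-1},j)$ leads to $C_s$ and adds exactly $\eta_{s,j}$ to its regret. Hence $\Delta_{s,j}\ge0$. Since $V_0=0$ and $\mathbb E\eta_{s,j}=0$,
$$\mathbb E\bar V_{2m}(C_{2m})=\frac1n\sum_{s,j}\mathbb E\Delta_{s,j}.$$

Define $Q_{s,i}=V_s(C_s,i)-V_s(C_s,n)$ for $i\le k$. By (5),
$$Q_s=Q_{s-1}+\sigma_s+\pi_s,\qquad\pi_{s,i}=\Delta_{s,i}-\Delta_{s,n}.$$
In particular, $\|\pi_s\|_1\le k\sum_j\Delta_{s,j}$. Each $Q_s$ is a function of $C_s$, so it takes at most $m^{k/2}/2$ values. Lemma B.3 gives $\sum_{s,j}\mathbb E\Delta_{s,j}\ge\sqrt m/(2k)$, which proves the claim. ∎

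**Lower bounds in Theorem 4.2.** For (a), take $m=\lceil(3kB)^{d/(k-d)}\rceil$. Then $m^k\ge(3kBm)^d$, so Lemma D.3 applies. If $T\ge km$, Lemma D.2 gives regret at least
$$\frac{2^{-km}\,T}{8nkm}\ge T\exp\big(-CB^{d/(k-d)}\big).$$
If $T<km$, then (7) gives regret $\Omega(T/\sqrt m)$, which also suffices.

For (b), take $m=\lceil(2(5kB)^d)^{2/(k-2d)}\rceil$. Then $m^{k/2}\ge2(5kBm)^d$, so Lemma D.4 applies. If $T\ge2km$, Lemma D.2 gives regret at least $T/(8k^2n\sqrt m)$. If $T<2km$, then (7) again gives $\Omega(T/\sqrt m)$. Since $\sqrt m=O(B^{d/(k-2d)})$, the regret is $\Omega(TB^{-d/(k-2d)})$. Together with (7) and the upper bound in Appendix C.3, this proves the theorem. ∎
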